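\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\pR}{\overline{\mathcal{R}}}
\newcommand{\tl}{\tilde{\ell}}
\newcommand{\is}{{i^\star}}
\newcommand{\dmin}{\Delta_{\min}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Val}{Val}

\title{Instance-Optimal Prediction with Corrupted Expert Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The losses of $N$ experts are drawn i.i.d.\ from a distribution $P$ and then altered by an adversary with budget $C$. Existing regret bounds for this problem are tight for the hardest distribution with a given gap. We determine the optimal regret for \emph{every} $P$ and $C$, up to constant factors and an additive $O(\log N)$, in terms of the Gaussian widths of the sets of nearly optimal experts. We then show that one parameter-free algorithm, Multiplicative Weights run on a fresh random half of the past rounds, competes with the best learner that knows $P$ and $C$. Over $T$ rounds it loses a factor of $O(\log\min\{N,T\})$, which is the best possible, and only a constant factor when the optimal regret grows polynomially. No choice of step sizes can replace the subsampling: on some instances our algorithm has regret $O(\sqrt T)$, while Multiplicative Weights has regret $\Omega(T^{2/3})$ however it is tuned.
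\end{abstract}

\section{Introduction}

In prediction with expert advice, a learner spreads its weight over $N$ experts in each of $T$ rounds and tries to lose little more than the best of them. Against arbitrary losses, the Multiplicative Weights (MW) algorithm has the optimal regret $\Theta(\sqrt{T\log N})$ \citep{LW94,FS97}. When the losses are i.i.d.\ and the best expert leads by a gap $\dmin$, the optimal regret drops to $\Theta(\log(N)/\dmin)$. MW with decreasing step sizes attains both rates \citep{MG19}.

\citet{AAKLM20} connected the two regimes by letting an adversary alter i.i.d.\ losses by a total amount $C$, a model first studied for bandits \citep{LMP18,GKT19}. They proved that the same algorithm has pseudo regret $O(\log(N)/\dmin+C)$ on the uncorrupted losses. \citet{Ito21} sharpened this by measuring regret on the corrupted losses, and showed that the optimal rate is
\begin{equation}\label{eq:ito}
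\min\bigg\{\sqrt{T\log N},\ \frac{\log N}{\dmin}+\sqrt{\frac{C\log N}{\dmin}}\bigg\}.
\end{equation}

This rate describes the hardest distribution with a given gap, and a particular distribution can be far easier. For example, adding a near-duplicate of the best expert makes the gap tiny without making the problem harder. Finer guarantees are known through second-order bounds and the Bernstein condition \citep{GSE14,KGE16}, and through the number of effectively tied experts \citep{BNR23}. Each gives a sufficient condition for small regret. We ask instead for the regret that a given distribution and budget actually force, and for one algorithm that attains it in all cases.\footnote{\citet{BBY24} use the term instance optimality for a different goal: matching the smaller of the regret of Follow the Leader and a worst-case bound.}

Let $\OPT_T(P,C)$ be the optimal expected regret, over horizons up to $T$, of a learner that is told the loss distribution $P$, the budget $C$ and the horizon. Let $\gamma(r)$ be the Gaussian width, in $L_2(P)$, of the set of experts whose mean loss is within $r$ of the best. Our first result (Theorem~\ref{thm:value}) is that $\OPT_T(P,C)+\log N$ equals, up to universal constants,
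\begin{equation}\label{eq:Gamma}
\Gamma_T(P,C):=\sup_{r>0}\,\min\bigg\{\gamma(r)\sqrt T,\ \frac{\gamma(r)^2}{r}+\gamma(r)\sqrt{\frac Cr}\bigg\}+\sqrt{\min\{C,T\}\log N}+\log N .
\end{equation}
Nothing is assumed about $P$; the experts may be tied and arbitrarily correlated. The first term is \eqref{eq:ito} with $(\log N,\dmin)$ replaced by $(\gamma(r)^2,r)$ at the worst scale $r$. Localized widths are a standard source of upper bounds in statistical learning \citep{BBM05,Kol06}, and games against known constrained adversaries have been studied through minimax duality \citep{AABR09,RST11}. Formula~\eqref{eq:Gamma} is both an upper and a lower bound on each instance.

Our main result (Theorem~\ref{thm:main}) is that knowing $P$ and $C$ is worth very little. In each round, discard each past round with probability $1/2$ and run MW on the rest. With a doubling rule for the step size, this algorithm has expected regret
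\[
O\bigg(\sum_{t=1}^T\frac{\OPT_t(P,C)+\log N}{t}\bigg)
\]
simultaneously for all $P$, $C$ and $T$. The sum is of order $\OPT_T+\log N$ when this quantity grows polynomially. In general the algorithm loses a factor of $O(\log\min\{N,T\})$, and every algorithm must lose this much on some instance (Theorem~\ref{thm:price}). It also recovers the bounds of \citet{AAKLM20} and \citet{Ito21} for this model, and the adversarial rate, with no extra logarithm.

The analysis keeps the self-bounding scheme of \citet{AAKLM20}, which builds on \citet{GSE14} and \citet{ZS19}. The new ingredient is a bound on the variance of the losses under the learner's weights by a localized Gaussian width, with no dependence on $N$ (Lemma~\ref{lem:key}). Subsampling perturbs the cumulative losses by noise with the same second moments as the losses, and so it imitates a Gaussian perturbation that only an informed learner could generate. The difficulty is that the adversary has seen the very samples that produce this noise. We show that its corruptions can pass only a small amount of information about those samples into the weights, using a distribution-dependent prior and a change of measure in the manner of \citet{Cat07} and \citet{RZ16}.

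Subsampling is itself an old device. It appears in bagging \citep{Bre96}, in label-efficient prediction \citep{CLS05} and, separately for each expert, in dropout perturbations \citep{EKW14}. Closest to our use of it, \citet{BH26} and \citet{VBRS26} attach Gaussian multipliers to past contexts to obtain oracle-efficient algorithms for i.i.d.\ and smoothed contexts with adversarial labels. Like them, we control stability on past data and transfer the bound to fresh data. Their goal is a worst-case rate for a hypothesis class, whereas ours is the optimum of each instance.

Finally, the change of algorithm is necessary. \citet{AAKLM20} separated two variants of MW, and \citet{BNR23} showed that deterministic step sizes cannot adapt to the number of tied experts. We give an instance on which \emph{every} step-size rule, even a data-dependent one that knows $P$ and $C$, is polynomially worse than the subsampled algorithm (Theorem~\ref{thm:mw}).

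\section{Preliminaries}

We write $a\lesssim b$ if $a\le Kb$ for a universal constant $K$, and $a\asymp b$ if also $b\lesssim a$. Constants are not optimized. For $x\in\mathbb R^N$ and a probability vector $q$, let $\osc(x)=\max_ix_i-\min_ix_i$ and
\[
\Var_q(x)=\min_{a\in\mathbb R}\sum_iq_i(x_i-a)^2=\frac12\sum_{i,j}q_iq_j(x_i-x_j)^2 .
\]

\subsection{Problem setup}

Let $N\ge2$ and let $P$ be any distribution on $[0,1]^N$. The protocol is that of \citet{AAKLM20}. In round $t$:
\begin{enumerate}[nosep,label=(\arabic*)]
\item a vector $\ell_t\sim P$ is drawn independently of the past;
\item the adversary, who may randomize and who sees $\ell_t$ and the entire past, chooses $\tl_t\in[0,1]^N$;
\item the learner chooses a probability vector $p_t$ using its past observations and fresh randomness, and then observes $\tl_t$ only.
\end{enumerate}
Let $c_t=\|\tl_t-\ell_t\|_\infty\le1$. The adversary has \emph{budget $C$} if $\sum_tc_t\le C$ almost surely. Thus $C=0$ is the stochastic setting and $C\ge T$ is the adversarial one.

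Let $\mu=\E\ell_t$, fix a minimizer $\is$ of $\mu_i$, and let $\Delta$ be the vector of gaps $\Delta_i=\mu_i-\mu_\is$. The regret and the pseudo regret are
\[
\R_T=\sum_{t=1}^Tp_t\cdot\tl_t-\min_i\sum_{t=1}^T\tl_{t,i},\qquad \pR_T=\sum_{t=1}^Tp_t\cdot\Delta .
\]
Since $p_t$ is independent of $\ell_t$, comparing with expert $\is$ gives
\begin{equation}\label{eq:pseudo}
\E\pR_T\le\E\R_T+2C .
\end{equation}
Our benchmark is
\[
\Val_n(P,C)=\inf_{\text{learners}}\ \sup_{\text{adversaries of budget }C}\E\R_n,\qquad
\OPT_T(P,C)=\max_{n\le T}\Val_n(P,C),
\]
where the learner may be tailored to $P$, $C$ and $n$. Two comments explain the form of our guarantees. The maximum over horizons is needed because, when there is a gap, $\Val_n\to0$ as $n\to\infty$, while a learner that does not know $\is$ cannot undo its early mistakes. An additive $\log N$ is also needed. If one unknown expert has zero loss and the other losses are independent fair coins, then $\OPT_T(P,0)=0$, but finding that expert costs $\Omega(\log N)$.

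Let $d_{ij}^2=\E(\ell_{t,i}-\ell_{t,j})^2$ and $v(q)=\frac12\sum_{i,j}q_iq_jd_{ij}^2$. We have $\Var_q(\tl_t)\le2\Var_q(\ell_t)+2c_t$. Hence, for any random $q$ independent of $\ell_t$,
\begin{equation}\label{eq:var}
\E\Var_q(\tl_t)\le2\,\E v(q)+2\,\E c_t .
\end{equation}

\subsection{Multiplicative Weights and subsampling}

We use the standard variance bound for MW with initial weights given by a probability vector $w$.

\begin{lemma}[see \citealp{CMS07}]\label{lem:mw}
Let $q_{t,i}\propto w_i\exp(-\eta\sum_{s<t}g_{s,i})$, where $\eta\osc(g_t)\le1$ for all $t$. Then for all $n$ and $i$,
\[
\sum_{t=1}^n(q_t\cdot g_t-g_{t,i})\le\frac{\log(1/w_i)}\eta+\eta\sum_{t=1}^n\Var_{q_t}(g_t).
\]
\end{lemma}

Indeed, $e^y\le1+y+y^2$ for $y\le1$ gives $\log\sum_jq_{t,j}e^{-\eta g_{t,j}}\le-\eta\,q_t\cdot g_t+\eta^2\Var_{q_t}(g_t)$. The left sides telescope to at least $\log w_i-\eta\sum_tg_{t,i}$.

\emph{Subsampled MW} with step size $\eta$ works as follows. In round $t$ it draws fresh independent uniform signs $\sigma_1,\dots,\sigma_{t-1}\in\{\pm1\}$ and plays
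\begin{equation}\label{eq:smw}
p_{t,i}\ \propto\ \exp\Big(-\eta\sum_{s<t}(1+\sigma_s)\,\tl_{s,i}\Big).
\end{equation}
All experts share the same signs. Round $t$ takes $O(Nt)$ time. We write $V_n=\sum_{t\le n}\Var_{p_t}(\tl_t)$.

\emph{Adaptive Subsampled MW} runs in phases $j=0,1,2,\dots$. Phase $j$ starts a new copy of \eqref{eq:smw}, with step size $\eta_j=2^{-j}/20$, that uses only the rounds of this phase. The phase ends as soon as the sum of $\Var_{p_t}(\tl_t)$ over its rounds reaches $\log(N)/\eta_j^2$. The algorithm takes no input besides $N$.

We will often use the fact that a bounded reweighting changes variances by a bounded factor.

\begin{observation}\label{obs:tilt}
If $q'_i\propto q_ie^{y_i}$ and $\osc(y)\le a$, then $e^{-a}\Var_q(x)\le\Var_{q'}(x)\le e^a\Var_q(x)$ for all $x$.
\end{observation}
\begin{proof}
We have $e^{-a}q_i\le q_i'\le e^aq_i$. Apply the first formula for the variance.
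\end{proof}

\subsection{Local Gaussian widths}

Let $G$ be the centered Gaussian vector with $\E G_iG_j=\E(\ell_{t,i}-\ell_{t,\is})(\ell_{t,j}-\ell_{t,\is})$. Then $G_\is=0$ and $\E(G_i-G_j)^2=d_{ij}^2$. Define
\[
Z(r)=\max_{i:\,\Delta_i\le r}G_i\ge0,\qquad\gamma(r)=\E Z(r).
\]
The function $\gamma$ is nondecreasing, constant on $[1,\infty)$, and at most $\sqrt{2\log N}$. It defines $\Gamma_T=\Gamma_T(P,C)$ through \eqref{eq:Gamma}. Note that $\Gamma_T$ is nondecreasing in $T$ and $C$, and that $\Gamma_n\ge\Gamma_T\sqrt{n/T}$ for $n\le T$.

The proofs use an offset version of the width, in the sense of \citet{LRS15}:
\[
\phi_n(\lambda)=\E\max_i\big(\sqrt n\,G_i-\lambda n\Delta_i\big)\ge0,\qquad\Lambda_T(\lambda)=\sum_{n=1}^T\frac{\phi_n(\lambda)}n .
\]
Throughout, $\lambda_0=1/2000$. The next two lemmas are proved in Section~\ref{sec:gauss}.

\begin{lemma}\label{lem:width}
\begin{enumerate}[label=(\alph*)]
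\item For all $r,\lambda>0$, we have $\Lambda_T(\lambda)\lesssim\gamma(r)\sqrt T+\lambda^{-1}\int_r^\infty\gamma(u)^2u^{-2}\,du$.
\item Let $M=\max\{\Gamma_n,C\}$. Then $\gamma(r)^2\le\Gamma_n^2\max\{1/n,\,r/M\}$ for all $r\ge0$, and $\phi_n(\lambda)\lesssim\Gamma_n$ for all $\lambda\ge\lambda_0\Gamma_n/M$.
\end{enumerate}
\end{lemma}

For a probability vector $\pi$ and $\beta>0$, let $F(x)=\beta^{-1}\log\sum_i\pi_ie^{\beta x_i}$. Always $F(x)\le\max_ix_i$. If $\pi$ is uniform on a set $S$, then
\begin{equation}\label{eq:softmax}
\max_{i\in S}x_i-\beta^{-1}\log N\le F(x)\le\max_{i\in S}x_i .
\end{equation}
The gradient of $F$ is the probability vector $q(x)$ with $q_i(x)\propto\pi_ie^{\beta x_i}$, and $y^\top\nabla^2F(x)\,y=\beta\Var_{q(x)}(y)$. For a random vector $W$ put $v_W(q)=\frac12\sum_{i,j}q_iq_j\E(W_i-W_j)^2$. If $W$ is centered Gaussian, integration by parts gives
\begin{equation}\label{eq:ibp}
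\E[q(x+W)\cdot W]=\beta\,\E\,v_W(q(x+W)).
\end{equation}

\begin{lemma}\label{lem:compare}
Let $Y_1,\dots,Y_n$ be independent copies of a bounded centered random vector $Y$ with $\osc(Y)\le b$. Let $W$ be a centered Gaussian vector and let $x\in\mathbb R^N$. If $\E(W_i-W_j)^2\ge e^{2\beta b}\,\E(Y_{1,i}-Y_{1,j})^2$ for all $i,j$, then
\[
\E F\Big(x+\sum_{s=1}^nY_s\Big)\le\E F(x+\sqrt n\,W).
\]
If instead $\E(W_i-W_j)^2\le e^{-2\beta b}\,\E(Y_{1,i}-Y_{1,j})^2$ for all $i,j$, the reverse inequality holds.
\end{lemma}

The proof uses the interpolation of \citet{Cha05} with a leave-one-out step as in \citet{CCK13}. Related comparisons of expected maxima follow from generic chaining; see for instance \citet[Lemma~C.2]{CCKK26}. We need the form above, which allows any weights $\pi$ and has no additive error.

\section{Main Results}

We first determine the optimal regret of a learner that knows $P$ and $C$. We then remove this knowledge by subsampling, and finally show that tuning MW cannot do the same.

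\subsection{A warm-up analysis for a known distribution and budget}

\begin{theorem}\label{thm:value}
For every distribution $P$ on $[0,1]^N$, every $C\ge0$ and every $T\ge1$,
\[
\OPT_T(P,C)+\log N\ \asymp\ \Gamma_T(P,C).
\]
\end{theorem}

The lower bound is proved in Section~\ref{sec:lower}. We give the upper bound here, because it shows what subsampling has to imitate. The learner perturbs MW with the Gaussian vector $G$, an instance of random playout and smoothing \citep{RSS12,ALST14}.

\begin{proof}[Proof of the upper bound]
It suffices to show $\Val_n\lesssim\Gamma_n$ for each $n$. Let $r=4\max\{\Gamma_n,C\}/n$ and $S=\{i:\Delta_i\le r\}$. Lemma~\ref{lem:width}(b) gives $\sqrt n\,\gamma(r)\le2\Gamma_n$. Let $C'=\min\{C,n\}$ and $\eta=\min\{1,\sqrt{\log(N)/C'}\}$, with $\eta=1$ if $C'=0$. Define
\[
q_{t,i}\ \propto\ \exp\Big(\eta\sqrt n\,G_i-\eta\sum_{s<t}\tl_{s,i}\Big),\qquad i\in S .
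\]
The learner plays the average $p_t=\E_Gq_t$, so the observed losses do not depend on $G$.

For fixed $G$ this is MW, with initial weights satisfying $\eta^{-1}\log(1/w_i)\le\eta^{-1}\log N+\sqrt n(Z(r)-G_i)$. Apply Lemma~\ref{lem:mw}, average over $G$, and use \eqref{eq:var}. The expected regret against the best expert of $S$ in hindsight is at most
\[
\frac{\log N}\eta+\sqrt n\,\gamma(r)+2\eta C'+2\eta\sum_{t=1}^n\E v(q_t).
\]
By \eqref{eq:ibp}, $\eta\sqrt n\,\E_Gv(q_t)=\E_G[q_t\cdot G]\le\gamma(r)$, whatever the past losses were. So the last term is at most $2\sqrt n\,\gamma(r)$, and the whole expression is $O(\Gamma_n)$.

It remains to account for the experts outside $S$. Let $\Xi=\sum_{t\le n}(\mu-\ell_t)$. For $i\notin S$ we have $2C\le n\Delta_i/2$, and so
\[
\sum_{t=1}^n(\tl_{t,\is}-\tl_{t,i})\le\Xi_i-\Xi_\is-n\Delta_i+2C\le\Xi_i-\Xi_\is-n\Delta_i/2 .
\]
The right side vanishes for $i=\is$, and $\E\Xi_\is=0$. Hence the additional expected regret is at most $\E\max_i(\Xi_i-n\Delta_i/2)$. By \eqref{eq:softmax} and Lemma~\ref{lem:compare}, with $b=2$, $\beta=1/4$ and $W=2G$, this is at most $2\phi_n(1/4)+4\log N$. Lemma~\ref{lem:width}(b) bounds it by $O(\Gamma_n)$.
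\end{proof}

\subsection{General analysis with subsampling}

We now state the main result.

\begin{theorem}\label{thm:main}
For every distribution $P$ on $[0,1]^N$, every adversary of budget $C$ and every $T\ge2$, Adaptive Subsampled MW satisfies all of the following.
\begin{enumerate}[label=(\roman*)]
\item $\displaystyle\E\R_T\lesssim\sum_{t=1}^T\frac{\OPT_t(P,C)+\log N}t$.
\item $\E\R_T\lesssim\log(\min\{N,T\})\cdot\big(\OPT_T(P,C)+\log N\big)$.
\item For every $r>0$, with $H(r)=\log N+\int_r^\infty\gamma(u)^2u^{-2}\,du$,
\[
\E\R_T\lesssim\gamma(r)\sqrt T+H(r)+\sqrt{\min\{C,T\}\,H(r)} .
\]
\item $\displaystyle\E\pR_T\lesssim\sum_{t=1}^T\frac{\OPT_t(P,0)+\log N}t+C$.
\end{enumerate}
\end{theorem}

By (i), if $\OPT_t+\log N\le at^\kappa$ for all $t\le T$ and some $\kappa\in(0,1]$, then the regret is $O(aT^\kappa/\kappa)$. Part (iv) says that, for the criterion of \citet{AAKLM20}, corruption adds only $O(C)$ to the uncorrupted bound on every distribution.

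Part (iii) contains the earlier rates, because $H(r)\le(1+2/r)\log N$. Taking $r=1$ gives $O(\sqrt{T\log N}+\log N)$ against any adversary. If $N_0$ experts are tied for best and all others trail by at least $\dmin$, then $r=\dmin/2$ gives
\[
\E\R_T\lesssim\sqrt{T\log N_0}+\frac{\log N}{\dmin}+\sqrt{\frac{C\log N}{\dmin}} .
\]
For $N_0=1$ this is the rate of \citet{Ito21}, which yields that of \citet{AAKLM20} through \eqref{eq:pseudo}. For $C=0$ it is the i.i.d.\ case of the rate of \citet{BNR23}.

The factor in (ii) is optimal, even without corruption. The proof is in Section~\ref{sec:price}.

\begin{theorem}\label{thm:price}
Let $T\ge256$ and $\log N\le T^{1/4}$. For every learner, which may know $T$, there is a distribution $P$ on $[0,1]^N$ such that, with $C=0$,
\[
\E\R_T\gtrsim\log(\min\{N,T\})\cdot\big(\OPT_T(P,0)+\log N\big).
\]
\end{theorem}

Theorem~\ref{thm:main} rests on two lemmas about the fixed step-size algorithm \eqref{eq:smw}. The first, proved in Section~\ref{sec:second}, says that subsampling preserves the variance bound.

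\begin{lemma}\label{lem:second}
For $\eta\le1/2$, any adversary and any bounded stopping time $\tau$, Subsampled MW satisfies $\E\R_\tau\le\log(N)/\eta+2\eta\,\E V_\tau$.
\end{lemma}

The second is our key lemma. It takes over the role that \eqref{eq:ibp} played in the warm-up.

\begin{lemma}\label{lem:key}
Let $\eta\le1/20$, $\lambda>0$ and $t\ge2$. Put $n=\lfloor t/2\rfloor$ and $J_t=\{t-n,\dots,t-1\}$. Against any adversary, Subsampled MW satisfies
\[
\eta\,\E v(p_t)\le33\Big(\frac{\phi_n(\lambda)}n+\lambda\,\E[p_t\cdot\Delta]\Big)+\frac{330\,\eta}n\sum_{s\in J_t}\E c_s .
\]
\end{lemma}

We derive the theorem first and then prove Lemma~\ref{lem:key}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
An adversary cannot spend more than $T$, so we may assume $C\le T$. By Theorem~\ref{thm:value}, we may replace $\OPT_t+\log N$ by $\Gamma_t$. Fix $\lambda\in(0,\lambda_0]$; it is used only in the analysis.

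\emph{A fixed step size.} Run \eqref{eq:smw} for $T$ rounds with $\eta\le1/20$, and sum \eqref{eq:var} and Lemma~\ref{lem:key} over $t$. Each value of $n$ arises from at most two values of $t$. A round $s$ lies in $J_t$ exactly when $s<t\le2s$, and then $n\ge s/2$, so the weights $1/n$ on $c_s$ add up to at most $2$. Therefore
\[
\eta\,\E V_T\le1+132\Lambda_T(\lambda)+66\lambda\,\E\pR_T+1322\,\eta C .
\]
By \eqref{eq:pseudo} and Lemma~\ref{lem:second}, $\E\pR_T\le\log(N)/\eta+2\eta\,\E V_T+2C$. We substitute this and rearrange, using $\lambda\le1/2000$. For a universal constant $K$,
\begin{equation}\label{eq:fixed}
\eta\,\E V_T\le\frac{\log N}{8\eta}+K\big(1+\Lambda_T(\lambda)+\lambda C+\eta C\big).
\end{equation}

\emph{The phases.} Let $a_j=\log(N)/\eta_j=20\cdot2^j\log N$. Condition on the history at the beginning of phase $j$. The future uncorrupted losses are i.i.d.\ from $P$, and the adversary has budget at most $C$. By Lemma~\ref{lem:second} and the stopping rule, the conditional expected regret of the phase is at most $a_j+2\eta_j(\log(N)/\eta_j^2+1)\le4a_j$. The total regret is at most the sum of the regrets of the phases, so
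\begin{equation}\label{eq:phases}
\E\R_T\le4\sum_{j\ge0}a_j\Pr(\text{phase $j$ begins by round $T$}).
\end{equation}

Under the same conditioning, imagine that the copy used in phase $j$ keeps running after the phase or the game has ended, with no further corruption, until it has played $T$ rounds. Inequality \eqref{eq:fixed} applies to this run. Phase $j+1$ can begin only if the run has $\eta_jV_T\ge a_j$. By Markov's inequality, this has conditional probability at most
\[
\frac18+\frac{K(1+\Lambda_T(\lambda)+\lambda C)}{a_j}+\frac{KC\log N}{a_j^2}.
\]
Let $j_0$ be the first index for which this is at most $1/4$. Then phase $j_0+k$ begins with probability at most $4^{-k}$, and \eqref{eq:phases} is $O(a_{j_0})$. We have shown that for every $\lambda\in(0,\lambda_0]$,
\begin{equation}\label{eq:master}
\E\R_T\lesssim\Lambda_T(\lambda)+\lambda C+\sqrt{C\log N}+\log N .
\end{equation}

\emph{Part (i).} Take $\lambda=\lambda_0\Gamma_T/\max\{\Gamma_T,C\}$. Since $\Gamma_n\le\Gamma_T$, Lemma~\ref{lem:width}(b) gives $\phi_n(\lambda)\lesssim\Gamma_n$ for all $n\le T$. The other terms of \eqref{eq:master} are $O(\Gamma_T)$. Finally, $\Gamma_T\le\sum_{n\le T}\Gamma_n/n$ because $\Gamma_n\ge\Gamma_T\sqrt{n/T}$.

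\emph{Part (iii).} Take $\lambda=\lambda_0\sqrt{H(r)/\max\{H(r),C\}}$ in \eqref{eq:master} and apply Lemma~\ref{lem:width}(a).

\emph{Part (iv).} Take $\lambda=\lambda_0$. Lemma~\ref{lem:width}(b) with budget zero gives $\phi_n(\lambda_0)\lesssim\Gamma_n(P,0)$. Now combine \eqref{eq:master} with \eqref{eq:pseudo} and $\sqrt{C\log N}\le C+\log N$.

\emph{Part (ii).} The factor $\log T$ follows from (i). For the factor $\log N$, let $V_T$ now denote the variance accumulated over all phases, and let $R=\max\{\E\R_T,0\}$. If phase $j\ge1$ begins by round $T$, then $a_j\le2\sqrt{V_T\log N}$. So \eqref{eq:phases} and Jensen's inequality give
\[
R\lesssim\log N+\sqrt{\E V_T\cdot\log N}.
\]
We have $v(q)\le\sum_iq_id_{i\is}^2$ and $d_{i\is}=\sqrt{2\pi}\,\E(G_i)_+\le\sqrt{2\pi}\,\gamma(\Delta_i)$. By \eqref{eq:var}, Lemma~\ref{lem:width}(b) and \eqref{eq:pseudo},
\[
\E V_T\lesssim C+\Gamma_T^2\Big(1+\frac{R+2C}{\max\{\Gamma_T,C\}}\Big)\lesssim\Gamma_T^2+\Gamma_TR,
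\]
where we used $C\log N\le\Gamma_T^2$. Solving the last two displays for $R$ gives $R\lesssim\Gamma_T\log N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Write $p=p_t$ and $J=J_t$, and let $\sigma_1,\dots,\sigma_{t-1}$ be the signs drawn in round $t$. They are independent of $(\ell_s,\tl_s)_{s<t}$. Define a reference distribution by
\[
\pi_i\ \propto\ \exp\Big(-\eta\sum_{s<t-n}(1+\sigma_s)\tl_{s,i}-\eta n\mu_i\Big).
\]
The adversary does not see the future, so $\pi$ is independent of the i.i.d.\ pairs $(\sigma_s,\ell_s)_{s\in J}$. For $s\in J$ let $Y_s=-\sigma_s\ell_s$ and $Y_s'=\mu-(1+\sigma_s)\ell_s$. Set
\begin{gather*}
U=\E\Big[p\cdot\sum_{s\in J}Y_s\Big],\qquad U'=\E\Big[p\cdot\sum_{s\in J}Y'_s\Big],\qquad I=\E\KL(p\|\pi),\\
\Phi=\phi_n(\lambda)+\lambda n\,\E[p\cdot\Delta],\qquad C_J=\sum_{s\in J}\E c_s .
\end{gather*}
All these quantities are finite. We will use the variational inequality
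\begin{equation}\label{eq:dv}
p\cdot x\le\frac1\beta\log\sum_i\pi_ie^{\beta x_i}+\frac1\beta\KL(p\|\pi).
\end{equation}

\emph{Step 1: the variance on past rounds.} Fix $s\in J$, and condition on the past losses and on all signs except $\sigma_s$. For $u\in[-1,1]$, let $q^u$ be the vector \eqref{eq:smw} with $\sigma_s$ replaced by $u$. Then $\frac{d}{du}(q^u\cdot\ell_s)=-\eta\Cov_{q^u}(\ell_s,\tl_s)$, and hence
\[
\E_{\sigma_s}[p\cdot Y_s]=\tfrac12(q^{-1}-q^{1})\cdot\ell_s=\frac\eta2\int_{-1}^1\Cov_{q^u}(\ell_s,\tl_s)\,du .
\]
By the Cauchy--Schwarz inequality and Observation~\ref{obs:tilt}, for either value of $\sigma_s$,
\[
\Cov_{q^u}(\ell_s,\tl_s)\ge\tfrac12\Var_{q^u}(\ell_s)-\tfrac12\Var_{q^u}(\tl_s-\ell_s)\ge\tfrac14\Var_p(\ell_s)-\tfrac12c_s .
\]
Here we used $e^{-2\eta}\ge1/2$. Taking expectations and summing over $s$ gives
\begin{equation}\label{eq:in}
\eta\sum_{s\in J}\E\Var_p(\ell_s)\le4U+2\eta C_J .
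\end{equation}

\emph{Step 2: the variance on a fresh round.} Let $f_{ij}=\frac n2d_{ij}^2-\sum_{s\in J}(\ell_{s,i}-\ell_{s,j})^2$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\E e^{f_{ij}}\le1$. As $\pi$ is independent of $f$, Jensen's inequality gives $\E\log\sum_{i,j}\pi_i\pi_je^{f_{ij}}\le0$. Apply \eqref{eq:dv} to $p\otimes p$ and $\pi\otimes\pi$ with $\beta=1$. This gives $\E\sum_{i,j}p_ip_jf_{ij}\le2I$, that is,
\begin{equation}\label{eq:out}
n\,\E v(p)\le2\sum_{s\in J}\E\Var_p(\ell_s)+2I .
\end{equation}

\emph{Step 3: comparison with the Gaussian vector.} Both $Y_s$ and $Y_s'$ are centered and have oscillation at most $3$. For both, the difference of coordinates $i$ and $j$ has second moment at most $2d_{ij}^2$. Take $\beta=1/10$. Since $2e^{0.6}\le4$, Lemma~\ref{lem:compare} applies with $W=2G$, conditionally on $\pi$. Together with \eqref{eq:dv} it gives
\[
U-2\lambda n\,\E[p\cdot\Delta]\le\E F\Big(\sum_{s\in J}Y_s-2\lambda n\Delta\Big)+10I\le\E F\big(2\sqrt n\,G-2\lambda n\Delta\big)+10I\le2\phi_n(\lambda)+10I .
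\]
The same holds for $U'$, so
\begin{equation}\label{eq:U}
\max\{U,U'\}\le2\Phi+10I .
\end{equation}

\emph{Step 4: the information bounds itself.} We have $p_i\propto\pi_ie^{\eta x_i}$, where
\[
x=\sum_{s\in J}Y_s'-\sum_{s\in J}(1+\sigma_s)(\tl_s-\ell_s).
\]
Therefore
\[
\KL(p\|\pi)\le\KL(p\|\pi)+\KL(\pi\|p)=\eta(p-\pi)\cdot x\le\eta(p-\pi)\cdot\sum_{s\in J}Y'_s+2\eta\sum_{s\in J}(1+\sigma_s)c_s .
\]
By independence, $\E[\pi\cdot Y_s']=0$ and $\E[\sigma_sc_s]=0$. Thus $I\le\eta U'+2\eta C_J\le2\eta\Phi+10\eta I+2\eta C_J$. Since $10\eta\le1/2$, this gives $I\le4\eta(\Phi+C_J)$.

Combining this bound with \eqref{eq:in}, \eqref{eq:out} and \eqref{eq:U}, we conclude that
\[
\eta n\,\E v(p)\le8U+4\eta C_J+2\eta I\le16\Phi+4\eta C_J+81I\le33\Phi+330\,\eta C_J .\qedhere
\]
\end{proof}

\subsection{Gap between subsampled and ordinary Multiplicative Weights}\label{sec:gap}

By \emph{ordinary MW} we mean any learner of the form $p_{t,i}\propto\exp(-\eta_t\sum_{s<t}\tl_{s,i})$. The step size $\eta_t\ge0$ may depend arbitrarily on the observed past and on $P$, $C$ and $T$, and it need not decrease. This family includes the main algorithm of \citet{AAKLM20} and the variance-tuned MW of \citet{CMS07}. Both attain the gap-dependent rate \eqref{eq:ito} \citep{Ito21}.

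For an integer $m\ge2$, let $N=2^{m+1}$, $C=m^2$ and $T=6m^3$. Index the experts by pairs $(g,j)\in\{\pm1\}\times\{1,\dots,2^m\}$, and let
\[
\ell_t(g,j)=(1+g\,\xi_t)/4,
\]
where the $\xi_t$ are independent uniform signs. Without corruption there are only two distinct experts.

\begin{theorem}\label{thm:mw}
On this instance, Adaptive Subsampled MW has expected regret $O(\sqrt T)$ against every adversary of budget $C$. There is one adversary of budget $C$ against which every ordinary MW learner has expected regret $\Omega(T^{2/3})$.
\end{theorem}

The proof is in Section~\ref{sec:mw}. The learner needs a small step size between the two groups, to ignore the noise, and a large one within each group, to follow the corruptions. No single step size does both. Subsampling smooths the weights mainly in the direction where the noise lies, which leaves the step size free to be large.

\section{Proofs}

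\subsection{Gaussian estimates}\label{sec:gauss}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
If $\Delta_i\le r$, then $Z(r)\ge(G_i)_+$, so $\E G_i^2\le2\pi\gamma(r)^2$. By Gaussian concentration, $Z(r)-\gamma(r)$ is sub-Gaussian with variance proxy $2\pi\gamma(r)^2$. Hence $\E Z(r)^2\lesssim\gamma(r)^2$ and $\E Z(r)^4\lesssim\gamma(r)^4$. For $r>0$ let $r_j=2^jr$. Splitting the experts into the sets $\{\Delta_i\le r\}$ and $\{r_j/2<\Delta_i\le r_j\}$ gives
\begin{equation}\label{eq:peel}
\phi_n(\lambda)\le\sqrt n\,\gamma(r)+\sum_{j\ge1}\E\big(\sqrt n\,Z(r_j)-\lambda nr_j/2\big)_+ .
\end{equation}

(a) For $z\ge0$ and $a>0$ we have $\sum_{n\ge1}(z/\sqrt n-a)_+\le\int_0^\infty(z/\sqrt y-a)_+\,dy=z^2/a$. Dividing \eqref{eq:peel} by $n$ and summing gives
\[
\Lambda_T(\lambda)\le2\sqrt T\,\gamma(r)+\sum_{j\ge1}\frac{2\,\E Z(r_j)^2}{\lambda r_j}.
\]
The claim follows because $\gamma(r_j)^2/r_j\le2\int_{r_j}^{2r_j}\gamma(u)^2u^{-2}\,du$.

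(b) Fix $r>0$. By \eqref{eq:Gamma}, either $\gamma(r)\sqrt n\le\Gamma_n$, or both $\gamma(r)^2\le\Gamma_nr$ and $\gamma(r)^2C\le\Gamma_n^2r$. In the second case $\gamma(r)^2M\le\Gamma_n^2r$. This proves the first claim for $r>0$, and the case $r=0$ follows by monotonicity.

Now take $r=M/n$ in \eqref{eq:peel}. Then $\sqrt n\,\gamma(r_j)\le2^{j/2}\Gamma_n$ and $\lambda nr_j/2\ge\lambda_02^{j-1}\Gamma_n$. Using $(z-a)_+\le z^4/a^3$, the $j$th term of the sum is at most a constant times $4^j\Gamma_n^4/(8^j\Gamma_n^3)=2^{-j}\Gamma_n$. So $\phi_n(\lambda)\lesssim\Gamma_n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Take $W$ independent of the $Y_s$, and let $X_u=x+\sqrt u\sum_sY_s+\sqrt{(1-u)n}\,W$. For $0<u<1$, differentiation and \eqref{eq:ibp} give
\[
\frac d{du}\E F(X_u)=\frac1{2\sqrt u}\sum_{s=1}^n\E[q(X_u)\cdot Y_s]-\frac{n\beta}2\,\E\,v_W(q(X_u)).
\]
Fix $s$ and let $X'=X_u-\sqrt u\,Y_s$, which is independent of $Y_s$. Then $\E[q(X')\cdot Y_s]=0$, so
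\[
\E[q(X_u)\cdot Y_s]=\beta\sqrt u\int_0^1\E\Var_{q(X'+\theta\sqrt uY_s)}(Y_s)\,d\theta .
\]
By Observation~\ref{obs:tilt}, the integrand is within a factor $e^{\beta b}$ of $\E\Var_{q(X')}(Y_s)=\E\,v_Y(q(X'))$. By the same observation, the latter is within a factor $e^{\beta b}$ of $\E\,v_Y(q(X_u))$. Hence, for some $\rho_u\in[e^{-2\beta b},e^{2\beta b}]$,
\[
\frac d{du}\E F(X_u)=\frac{n\beta}2\Big(\rho_u\,\E\,v_Y(q(X_u))-\E\,v_W(q(X_u))\Big).
\]
This is nonpositive under the first hypothesis and nonnegative under the second. The function $u\mapsto\E F(X_u)$ is continuous on $[0,1]$, so comparing its endpoints completes the proof.
\end{proof}

\subsection{The variance bound for Subsampled MW}\label{sec:second}

\begin{proof}[Proof of Lemma~\ref{lem:second}]
Fix the observed sequence $\tl_1,\tl_2,\dots$. For a single sign sequence $\sigma$, let $q_t(\sigma)$ be the vector in \eqref{eq:smw}. Lemma~\ref{lem:mw} with $g_t=(1+\sigma_t)\tl_t$ gives, for all $n$ and $i$,
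\[
\sum_{t=1}^n(1+\sigma_t)\big(q_t(\sigma)\cdot\tl_t-\tl_{t,i}\big)\le\frac{\log N}\eta+\eta\sum_{t=1}^n(1+\sigma_t)^2\Var_{q_t(\sigma)}(\tl_t).
\]
Average over $\sigma$, noting that $q_t(\sigma)$ does not depend on $\sigma_t$. With $\bar p_t=\E_\sigma q_t(\sigma)$ and $\bar v_t=\E_\sigma\Var_{q_t(\sigma)}(\tl_t)$, we get
\[
\sum_{t=1}^n\bar p_t\cdot\tl_t-\min_i\sum_{t=1}^n\tl_{t,i}\le\frac{\log N}\eta+2\eta\sum_{t=1}^n\bar v_t .
\]
This holds for every sequence and every $n$, and in particular for the realized sequence and $n=\tau$. The signs of round $t$ are independent of the past and of $\tl_t$. So $(p_t-\bar p_t)\cdot\tl_t$ and $\Var_{p_t}(\tl_t)-\bar v_t$ are bounded martingale differences, and optional stopping gives the lemma.
\end{proof}

\subsection{Lower bound for a known distribution and budget}\label{sec:lower}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:value}]
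Expected regret is nonnegative when there is no corruption, so $B:=\OPT_T+2\log N\ge1$. We show that $\Gamma_T\lesssim B$, using two adversaries.

\emph{Replacing rounds by noise.} Let $n=\lfloor\min\{C,T\}\rfloor$, and suppose $n\ge1$. The adversary replaces all losses in the first $n$ rounds by independent fair coins. Every learner has expected loss $n/2$. Apply \eqref{eq:softmax} and the second part of Lemma~\ref{lem:compare}, with $Y_{s,i}=\frac12-\tl_{s,i}$, $b=2$, $\beta=1/4$, and $W$ equal to a standard Gaussian vector divided by $4$. The expected maximum of $N$ independent standard Gaussians is of order $\sqrt{\log N}$, so $\sqrt{n\log N}\lesssim\Val_n+\log N$. Therefore
\begin{equation}\label{eq:noise}
\sqrt{\min\{C,T\}\log N}\lesssim B,
\end{equation}
which is also trivially true when $n=0$.

\emph{Leveling the means.} Now fix any $1\le n\le T$ and let $\varepsilon=\min\{1/2,C/n\}$. The adversary sets
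\[
\tl_{t,i}=(1-\varepsilon)\ell_{t,i}+\big(\varepsilon-(1-\varepsilon)\Delta_i\big)_+ .
\]
These losses lie in $[0,1]$ and have $c_t\le\varepsilon$, so the budget suffices for $n$ rounds. They are i.i.d., with gaps $\tilde\Delta_i=((1-\varepsilon)\Delta_i-\varepsilon)_+$. We have $n\tilde\Delta_i\le(1-\varepsilon)(n\Delta_i-C)_+$: this is immediate if $\varepsilon=C/n$, and $\tilde\Delta_i=0$ if $\varepsilon=1/2$. In each round, the expected loss of any learner is at least the smallest mean. So, with $\Xi=\sum_{t\le n}(\mu-\ell_t)$,
\[
\Val_n\ge\E\max_i\big((1-\varepsilon)\Xi_i-n\tilde\Delta_i\big)\ge\tfrac12\,\E\max_i\big(\Xi_i-(n\Delta_i-C)_+\big).
\]
The last step uses that the final expectation is nonnegative, as the term $i=\is$ shows. For $S=\{i:\Delta_i\le r\}$ it follows that
\[
\E\max_{i\in S}\Xi_i\le2\Val_n+(nr-C)_+ .
\]

Let $G'$ be a centered Gaussian vector with the same covariance as $(\ell_{t,i}-\ell_{t,\is})_i$. Then $G$ has the law of $G'+g\Delta$ for an independent standard Gaussian scalar $g$, so $\gamma(r)\le\E\max_{i\in S}G_i'+r$. Apply \eqref{eq:softmax} and the second part of Lemma~\ref{lem:compare}, with $Y_s=\mu-\ell_s$, $b=2$, $\beta=1/4$ and $W=G'/2$. We obtain
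\begin{equation}\label{eq:level}
\sqrt n\,\gamma(r)\le4\Val_n+2(nr-C)_++8\log N+r\sqrt n .
\end{equation}

\emph{Choosing the horizon.} Since $\gamma$ is constant on $[1,\infty)$, only $r\le1$ matters in \eqref{eq:Gamma}. For such $r$ take $n=\min\{T,\lfloor(B+C)/r\rfloor\}\ge1$. Then $(nr-C)_+\le B$. Also $nr^2\le\min\{T,B+C\}\lesssim B^2$ by \eqref{eq:noise}. So \eqref{eq:level} gives $\sqrt n\,\gamma(r)\lesssim B$.

If $n=T$, this bounds the first entry of the minimum in \eqref{eq:Gamma}. Otherwise $n\ge(B+C)/(2r)$, so $\gamma(r)^2(B+C)/r\lesssim B^2$. This gives both $\gamma(r)^2/r\lesssim B$ and $\gamma(r)\sqrt{C/r}\lesssim B$, which bounds the second entry. Together with \eqref{eq:noise}, we have $\Gamma_T\lesssim B$.
\end{proof}

\subsection{Lower bound for an unknown distribution}\label{sec:price}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
We superimpose $k$ two-expert problems that are hard at different time scales, and use Assouad's argument. Let
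\[
k=\min\big\{\lfloor\log_2N\rfloor,\ \lfloor\tfrac14\log_2T\rfloor-1\big\},\qquad m=T^{1/4},\qquad\varepsilon_j=2^{-j-1}/m\quad(1\le j\le k).
\]
Then $k\gtrsim\log\min\{N,T\}$ and $\varepsilon_j^{-2}\le T$ for all $j$. The experts are the vectors $\theta\in\{\pm1\}^k$, with duplicates added to reach $N$. For a hidden vector $s\in\{\pm1\}^k$, let $P_s$ be the law of
\[
\ell_t(\theta)=\frac12-m\sum_{j=1}^k\varepsilon_j\theta_j\xi_{t,j}\ \in[0,1],
\]
where the $\xi_{t,j}$ are independent signs with means $s_j\varepsilon_j$.

\emph{An informed learner.} It always plays $\theta=s$. At horizon $n$ its expected regret is
\[
2m\sum_j\varepsilon_j\,\E(X_j-n\varepsilon_j)_+,\qquad\text{where }X_j=\sum_{t\le n}(\varepsilon_j-s_j\xi_{t,j}).
\]
We have $\E X_j^2\le n$ and $\E X_j^4\lesssim n^2$, so $\E(X_j-n\varepsilon_j)_+\lesssim\min\{\sqrt n,\,1/(n\varepsilon_j^3)\}$. With $y_j=\varepsilon_j\sqrt n$, the regret is at most a constant times $m\sum_j\min\{y_j,y_j^{-2}\}$. The $y_j$ form a geometric sequence with ratio $1/2$, so this is $O(m)$ for every $n$. Hence $\OPT_T(P_s,0)+\log N\lesssim m$.

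\emph{An arbitrary learner.} Draw $s$ uniformly. The divergence between signs with means $\varepsilon$ and $-\varepsilon$ is $\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon^2$ for $\varepsilon\le1/4$. Suppose $t-1\le1/(6\varepsilon_j^2)$. By Pinsker's inequality, flipping $s_j$ changes the law of the first $t-1$ observations by at most $1/2$ in total variation. So in round $t$ the learner puts expected weight at least $1/4$ on experts with $\theta_j\ne s_j$. At least $1/(6\varepsilon_j^2)$ rounds $t\le T$ are of this kind, and a wrong coordinate $j$ adds $2m\varepsilon_j^2$ to the gap. Averaged over $s$,
\[
\E\R_T\ge\E\pR_T\ge\sum_{j=1}^k\frac1{6\varepsilon_j^2}\cdot\frac14\cdot2m\varepsilon_j^2=\frac{km}{12}.
\]
Some $s$ attains at least this average.
\end{proof}

\subsection{Lower bound for ordinary MW}\label{sec:mw}

\begin{proof}[Proof of Theorem~\ref{thm:mw}]
On this instance $\gamma(r)\le1$ for all $r$, so $H(1)\lesssim m$. Theorem~\ref{thm:main}(iii) gives regret $O(\sqrt T+m+\sqrt{Cm})=O(\sqrt T)$.

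For the lower bound, the adversary reports
\[
\tl_t(g,j)=\frac{1+g\,\tilde\xi_t}4+\frac{z_t}2\,\mathbf 1\{j\ne1\},
\]
where $\tilde\xi_t$ and $z_t$ are defined as follows. Let $x_t=\sum_{s\le t}\tilde\xi_s$. Round $t$ is an \emph{attack} if $|x_{t-1}|=m$ and fewer than $m^2$ attacks have occurred. In an attack, $z_t=1$ and $\tilde\xi_t=-\operatorname{sign}(x_{t-1})$. In all other rounds, $z_t=0$ and $\tilde\xi_t=\xi_t$. Each attack costs at most $1$, so the budget is respected.

The losses of the two experts $(\pm1,1)$ add up to $T/2$, so the best expert loses at most $T/4$. In a round without an attack, the conditional expected loss of the learner is $1/4$.

Consider an attack preceded by $k<m^2$ others. The weights of ordinary MW factor over $g$ and $j$. The mean of $g$ is $-\tanh(\eta_tx_{t-1}/4)$, so the learner loses
\[
\frac14+\frac14\tanh\Big(\frac{\eta_tm}4\Big)+\frac12\cdot\frac{2^m-1}{2^m-1+e^{\eta_tk/2}} .
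\]
If $\eta_t\ge1/m$, the second term is at least $\frac14\tanh\frac14\ge\frac1{17}$. If $\eta_t<1/m$, then $e^{\eta_tk/2}\le e^{m/2}\le2^m-1$, and the third term is at least $1/4$. Hence $\E\R_T$ is at least $1/17$ times the expected number of attacks by round $T$.

Between attacks, $x_t$ is a simple random walk. Its expected time to reach $\{\pm m\}$ is $m^2$ from $0$, and $2m-1$ from $\pm(m-1)$. If the process is continued indefinitely, the last attack therefore occurs at expected time $m^2+1+2m(m^2-1)\le3m^3=T/2$. By Markov's inequality, all $m^2$ attacks occur by round $T$ with probability at least $1/2$. Thus $\E\R_T\ge m^2/34=\Omega(T^{2/3})$.
\end{proof}

\end{document}
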